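\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Distribution of the R\'enyi entropy of a random bipartite state:
an elementary proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nadal, Majumdar and Vergassola found, by a Coulomb gas calculation, three
large deviation regimes for the R\'enyi entropy of order $q>1$ of a random
pure state, when the ratio of the dimensions of the two subsystems tends to
one. We give a short rigorous proof of their result. It applies to the
probability density at each fixed point, for every real $q>1$, and for both
real and complex states. The tools are Jensen's inequality, the inequality
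of arithmetic and geometric means, and a maximization over two real
variables. No integral equation is solved and no large deviation principle
is invoked. We also show that the third derivative of the rate function
jumps at the first critical point exactly when $q>3/2$.
\end{abstract}

\section{Introduction}

A pure state drawn at random is the usual benchmark for entanglement in a
large bipartite system. The entropy of either part is then nearly maximal
on average \cite{Lubkin,Page}. To know how rare the more entangled and the
less entangled states are, one needs the tails of its distribution.

For the purity, this question was studied through the Laplace transform in
\cite{F08,DeP}. Nadal, Majumdar and Vergassola \cite{PRL,NMV} answered it
for the R\'enyi entropies of order $q>1$, for two subsystems of nearly
equal dimension $N$. They found two regimes in which the logarithm of the
density is of order $N^2$, and a third in which it is of order $N^{1+1/q}$.
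Their derivation is a saddle point evaluation of a functional integral. It
solves a singular integral equation by Tricomi's formula, and then a second
one, with a detached charge, for the third regime. The method was shortened
in \cite{CFV}, and the spectrum in the first regime was found for all $q$
in \cite{F19}. On the rigorous side, there are large deviation principles
for the empirical spectral measure \cite{BAG}, also on Schatten spheres
\cite{KPT}. Augeri \cite{Aug} established the anomalous speed for integer
moments of unconstrained ensembles, and tails of one Schatten norm on the
ball of another are studied in \cite{WZ}. As far as we know, these results
concern probabilities of sets, whereas the statement of \cite{NMV} is about
the value of a density.

The aim of this paper is to prove that statement directly from the joint
law of the eigenvalues. The proof has three steps. First, moving along rays
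towards a product state reduces the density to the weight of a single
spectrum. Second, in the first two regimes the best weight is found by two
applications of Jensen's inequality, one for each bound. Third, in the last
regime it is found by comparison with the most probable spectrum. We never
compute a constrained density of eigenvalues, and we need no ansatz about
detached charges.

Several ingredients have a history. The computation of a free energy from
recurrence coefficients goes back to \cite{BIZ}. The function of two
variables that we maximize is the functional of Mhaskar and Saff \cite{MS}.
Krishnapur, Rider and Vir\'ag \cite[Sec.~3]{KRV} obtained it from
tridiagonal matrices by convexity, and their work is the closest to
section~\ref{sec:I-II}. Our trial spectra are suggested by the
representation of equilibrium measures as mixtures of arcsine laws
\cite{BR}, and our use of plane waves is a case of Berezin's inequality
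\cite{Ber}. Lemma~\ref{lem:fid} is a fixed trace analogue of Popescu's
inequality for Fekete points \cite{Pop}, and Lemma~\ref{lem:mode} rests on
the electrostatic equations of Stieltjes \cite[\S6.7]{Sz}. What we use of
these ideas is proved below.

The paper is organized as follows. Section~\ref{sec:model} fixes the model,
and section~\ref{sec:mode} describes the most probable spectrum.
Section~\ref{sec:main} states and proves the theorem for
$\Sigma_q=\sum_i\lambda_i^q$. Section~\ref{sec:renyi} translates it to the
entropy.

\section{Random bipartite state}\label{sec:model}

\subsection{Entanglement of a random pure state}

Take a uniformly distributed unit vector in
$\mathcal H_A\otimes\mathcal H_B$, where the factors have dimensions
$N\le M$. The eigenvalues $\lambda_i\ge0$ of its reduced density matrix
$\rho_A$ have joint law \cite{LP,ZS}
\begin{equation}\label{law}
P(\lambda)\propto\delta\Big(\sum_i\lambda_i-1\Big)
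\prod_i\lambda_i^{\frac\beta2(M-N+1)-1}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta ,
\end{equation}
with $\beta=2$ for complex and $\beta=1$ for real states. The R\'enyi
entropy is $S_q=\frac1{1-q}\ln\Sigma_q$. Throughout the paper,
\begin{equation}\label{hyp}
q>1\text{ and }\beta\ge1\text{ are fixed},\qquad
N\to\infty,\qquad M\ge N,\qquad M/N\to1 .
\end{equation}

\subsection{The weight of a spectrum}

Put $x_i=N\lambda_i$, in increasing order. Then $x$ lies in the simplex
\[
\cS=\Big\{0\le x_1\le\dots\le x_N,\ \sum_ix_i=N\Big\},
\qquad\text{and}\qquad
N^{q-1}\Sigma_q=\sigma(x):=\frac1N\sum_ix_i^q .
\]
With respect to $dx=dx_1\cdots dx_{N-1}$, the density of $x$ is
$Z^{-1}W(x)^\beta\prod_ix_i^{-1/2}$, where
\[
W(x)=\Delta(x)\prod_ix_i^\gamma,\qquad
\Delta(x)=\prod_{i<j}(x_j-x_i),\qquad
\gamma=\frac{M-N+1}2-\frac1{2\beta}.
\]
By \eqref{hyp}, $0\le\gamma=o(N)$. On $\cS$ we have $\prod_ix_i\le1$ and
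$1\le x_N\le N$. The weight $W$ is a product of powers of linear forms that
are nonnegative on $\cS$, and its degree is
\[
D=\tfrac12N(N-1)+\gamma N=\big(\tfrac12+o(1)\big)N^2 .
\]
Comparing factor by factor gives
\begin{equation}\label{mix}
W\big((1-h)x+hx'\big)\ge(1-h)^DW(x)
\qquad(x,x'\in\cS,\ 0\le h\le1).
\end{equation}

\section{The most probable eigenvalues of $\rho_A$}\label{sec:mode}

Let $y$ maximize $W$ on $\cS$, and put $W_*=W(y)$. We call $y$ the most
probable spectrum. In this section we locate it and bound the decay of $W$
away from it. Define
\begin{equation}\label{sbar}
\bar s(p)=\frac1{2\pi}\int_0^4x^p\sqrt{\frac{4-x}x}\,dx
=\frac{4^p\,\Gamma(p+1/2)}{\sqrt\pi\,\Gamma(p+2)} .
\end{equation}

\begin{lemma}\label{lem:mode}
We have $y_N\le8$ and $\sigma(y)\to\bar s(q)$.
\end{lemma}

\begin{proof}
The $y_i$ are distinct, and $y$ maximizes $W(x)/(\sum_ix_i)^D$ on the cone
spanned by $\cS$. Dilating one coordinate gives
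\[
\gamma+\sum_{j\ne i}\frac{y_i}{y_i-y_j}=\frac DN\,y_i .
\]
(If $y_1=0$, then $\gamma=0$ and the first equation is trivial.) Multiply
by $y_i^k$ and sum over $i$. The moments $m_k=N^{-1}\sum_iy_i^k$ satisfy
\[
D\,m_{k+1}=\frac{N^2}2\sum_{l=0}^km_lm_{k-l}
+N\Big(\gamma-\frac{k+1}2\Big)m_k .
\]
By induction, $m_k$ tends to the Catalan number $\bar s(k)$. The recursion
also gives $m_{k+1}\le2\sum_lm_lm_{k-l}$, so $m_k\le2^k\bar s(k)\le8^k$ for
all $k$. Hence $y_N\le8$. It remains to approximate $x^q$ uniformly by
polynomials on $[0,8]$.
\end{proof}

\begin{lemma}\label{lem:fid}
For $x\in\cS$, put $R(x)=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$. Then
$W(x)\le W_*\,e^{-DR(x)/N}$.
\end{lemma}

\begin{proof}
On the cone $0\le u_1\le\dots\le u_N$, the function
$G(u)=W(u_1^2,\dots,u_N^2)^{1/(2D)}$ is a weighted geometric mean of the
forms $u_j-u_i$, $u_j+u_i$ and $u_i$. It is therefore superadditive and
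homogeneous of degree one. Take $u_i=\sqrt{x_i}$ and $v_i=\sqrt{y_i}$.
Since $v$ maximizes $G$ on its sphere, for $h>0$ we have
\[
G(v)+hG(u)\le G(v+hu)\le G(v)\,|v+hu|/|v| .
\]
Letting $h\to0$ gives $G(u)/G(v)\le u\cdot v/N=1-R(x)/(2N)$. Raise this to
the power $2D$.
\end{proof}

\section{Distribution of $\Sigma_q$ for $q>1$ and $M/N\to1$}\label{sec:main}

We state the results first; the proofs occupy
subsections~\ref{sec:pdf}--\ref{sec:III}. Let $p_N$ be the probability
density function (pdf) of $N^{q-1}\Sigma_q$. We use the version that is
continuous on $[1,N^{q-1})$, given in \eqref{pdf} below. It vanishes at
$s=1$. The critical points are
\[
s_1=\frac{\Gamma(q+3/2)}{\sqrt\pi\,\Gamma(q+2)}
\Big(\frac{4(q+1)}{3q}\Big)^q,\qquad s_2=\bar s(q).
\]

\begin{theorem}
Assume \eqref{hyp}. For each fixed $s>1$,
\begin{align*}
-\frac{\ln p_N(s)}{\beta N^2}&\longrightarrow\Phi(s)
&&\text{if }s\le s_2\quad\text{(regimes {\bf I} and {\bf II})},\\
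-\frac{\ln p_N(s)}{\beta N^{1+1/q}}&\longrightarrow
\Psi_{III}(s)=\tfrac12(s-s_2)^{1/q}
&&\text{if }s>s_2\quad\text{(regime {\bf III})}.
\end{align*}
Here
\begin{equation}\label{Phi}
\Phi(s)=-\frac12\ln r+\frac{(c-1)(qc-q-1)}{4qr^2}-\frac{q-1}{4q},
\end{equation}
with $c$ and $r$ determined as follows.

{\bf Regime I} ($1<s\le s_1$). For $0<\delta\le1$ put
\[
A=\frac1\pi\int_0^\pi(1+\delta\cos\theta)^{q-1}d\theta,\qquad
\kappa=\frac1{\pi A}\int_0^\pi\cos\theta\,(1+\delta\cos\theta)^{q-1}d\theta .
\]
Then
\begin{equation}\label{parI}
\frac{q+1}c=q+\frac{(q-1)\delta}{2\kappa},\qquad r=\frac{\delta c}2,\qquad
s=c^{q-1}A\,(1+r\kappa).
\end{equation}
Every $s\in(1,s_1]$ arises from some $\delta$, and any such $\delta$ may be
used. For $q=2$ this gives $\Phi(s)=-\frac14\ln(s-1)-\frac18$.

{\bf Regime II} ($s_1\le s\le s_2$). Here $c=2r$, and $r$ is the unique
solution in $[\frac{q+1}{3q},1]$ of
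\begin{equation}\label{parII}
s=\tfrac12\,s_2\,r^{q-1}\big(q+1-(q-1)r\big).
\end{equation}
In terms of $L=4r$,
\begin{equation}\label{PhiII}
\Phi(s)=-\frac12\ln\frac L4+\frac{4(q+1)}{qL^2}-\frac{2(2q+1)}{qL}
+\frac{3q+1}{4q}.
\end{equation}
\end{theorem}

This is the main result of \cite{NMV}, in the sense of logarithmic
equivalence specified there. In that paper the rate function of regime
{\bf I} is explicit only for $q=2$. The next statement is a complement, and
is not used in the proof of the theorem.

\begin{proposition}
For every $q>1$, the function $\Phi$ is $C^2$ near $s_1$ and is not
analytic at $s_1$. Its third derivative jumps at $s_1$ if $q>3/2$, and is
continuous there if $1<q\le3/2$.
\end{proposition}

The jump was computed in \cite{NMV} for $q=2$. It is asserted for all $q>1$
in \cite{NMV,F19}; by the proposition, that assertion needs the restriction
$q>3/2$.

\subsection{Reduction of the pdf to the weight of one spectrum}
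\label{sec:pdf}

Below, points of $\cS$ depend on $N$, and $N$ is large.

\begin{lemma}\label{lem:pdf}
Fix $s>1$.

(a) There is $x\in\cS$ with $\sigma(x)\to s$ and
\[
\ln p_N(s)\le\beta\ln\frac{W(x)}{W_*}+O(N\ln N).
\]

(b) For any $x\in\cS$ with $\limsup\sigma(x)<s$,
\[
\ln p_N(s)\ge\beta\ln\frac{W(x)}{W_*}
-\frac\beta2N^{1+1/q}\Big[\big(s-\sigma(x)\big)^{1/q}+o(1)\Big].
\]
\end{lemma}

\begin{proof}
\emph{Normalization.} Put $\epsilon=N^{-2}$ and
$B(x)=(1-\epsilon)x+\epsilon\cS\subset\cS$. This set has volume
$(\epsilon N)^{N-1}/(N!\,(N-1)!)=e^{O(N\ln N)}$. On it, $W\ge W(x)/2$ by
\eqref{mix}. Moreover $\sigma^{1/q}$ stays within $1/N$ of its value at
$x$, because it is a norm bounded by $N$ on $\cS$. Integrating over $B(y)$
bounds $Z$ from below, while
$\int_\cS\prod_ix_i^{-1/2}dx\le(2\sqrt N)^{N-1}$ bounds it from above. Thus
$Z=W_*^\beta\,e^{O(N\ln N)}$.

\emph{Rays.} Let $\mathbf e=(0,\dots,0,N)$ be the spectrum of a product
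state, and let $\cF=\{\zeta\in\cS:\zeta_{N-1}=\zeta_N\}$ be the opposite
face of $\cS$. Write
\[
x=(1-\tau)\zeta+\tau\mathbf e,\qquad\zeta\in\cF,\qquad
\tau=(x_N-x_{N-1})/N .
\]
Then $dx=(1-\tau)^{N-2}d\tau\,d\zeta$, where
$d\zeta=\frac N2d\zeta_1\cdots d\zeta_{N-2}$. Along a ray,
$\partial_\tau\sigma=\frac qN\sum_{i<N}\zeta_i(x_N^{q-1}-x_i^{q-1})$. We
have $\sum_{i<N}\zeta_i\ge N/2$, and $x_i/x_N\le1-\tau$ for $i<N$. Hence
\begin{equation}\label{slope}
qN^{q-1}\ge\partial_\tau\sigma\ge\tfrac q2\big(1-(1-\tau)^{q-1}\big)
\ge\tfrac q2\min(1,q-1)\,\tau .
\end{equation}
We may therefore change variable from $\tau$ to $\sigma$. For
$1\le s<N^{q-1}$,
\begin{equation}\label{pdf}
p_N(s)=\frac1Z\int_{\sigma(\zeta)<s}\frac{W(x)^\beta}{\partial_\tau\sigma}
\Big[(1-\tau)^{N-2}\prod_ix_i^{-1/2}\Big]d\zeta ,
\end{equation}
where $x$ is the point of the ray at which $\sigma=s$. The bracket is at
most $\prod_{i\le N-2}\zeta_i^{-1/2}$, whose integral is at most
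$N(2\sqrt N)^{N-2}$. The fraction is bounded for fixed $N$, since $W$
contains the factor $N\tau$ and $\beta\ge1$. The level sets of the strictly
convex function $\sigma$ are null in $\cF$, so \eqref{pdf} is continuous in
$s$ by dominated convergence.

\emph{Upper bound.} For $x$ as in \eqref{pdf}, put
$x'=(1-\epsilon)x+\epsilon\mathbf e\in B(x)$. Its top gap is at least
$\epsilon N$, so comparing factors gives $W(x')\ge\epsilon W(x)/(2\tau)$.
Thus $W(x)^\beta/\tau\le(2/\epsilon)^\beta W(x')^\beta$. By \eqref{slope}
and \eqref{pdf}, part (a) holds for the maximizer of $W$ on
$\{|\sigma^{1/q}-s^{1/q}|\le1/N\}$.

\emph{Lower bound.} Let $x$ be as in (b). Keep in \eqref{pdf} only the rays
that meet $B(x)$. Their $d\zeta$-measure is at least the volume of $B(x)$.
Uniformly for $x'\in B(x)$ we have $\sigma(x')=\sigma(x)+o(1)<s$. So the
ray through $x'$ reaches the level $s$ at a point
$x''=(1-h)x'+h\mathbf e$ with $h>0$. Since $(u+v)^q\ge u^q+v^q$ for
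$u,v\ge0$,
\[
s\ge(1-h)^q\sigma(x')+h^qN^{q-1}.
\]
This gives first $h\to0$, and then
$h\le N^{1/q-1}[(s-\sigma(x))^{1/q}+o(1)]$. By \eqref{mix},
$W(x'')\ge(1-h)^DW(x)/2$. At $x''$ we have
$N\tau\le x''_N\le(Ns)^{1/q}\le N/2$, so the bracket in \eqref{pdf} is at
least $2^{-N}$. Part (b) now follows from \eqref{slope}, because
$D\sim N^2/2$ and $N\ln N=o(N^{1+1/q})$.
\end{proof}

\subsection{Regimes {\bf I} and {\bf II}}\label{sec:I-II}

For an interval $I=[a,b]=[c-2r,c+2r]\subset[0,\infty)$ with $r>0$, write
\[
\av g_I=\frac1\pi\int_0^\pi g(c+2r\cos\theta)\,d\theta .
\]
A beta integral gives $\av{x^p}_{[0,4r]}=(p+1)\bar s(p)\,r^p$. Let
$V(x)=\mu_1x+\mu_2x^q$ with $\mu_1$ real and $\mu_2>0$. For $0<t\le1$ put
\begin{equation}\label{f}
f(t)=\max_I\big\{t\ln r-\av V_I\big\}.
\end{equation}
The expression in braces is strictly concave in $(c,r)$, and tends to
$-\infty$ as $r\to0$ or $c\to\infty$. So it has a unique maximizer $I_t$,
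with parameters $c_t,r_t$ continuous in $t$. Differentiating in $a\ge0$ and
in $r$ shows that $I_t$ is characterized by
\begin{equation}\label{kkt}
\av{xV'}=t,\qquad\av{V'}\ge0,\qquad a\av{V'}=0 .
\end{equation}
As a maximum of affine functions, $f$ is convex, with $f'(t)=\ln r_t$. In
particular $r_t$ is nondecreasing.

The intervals $I_t$ are nested. Indeed, suppose that both endpoints of one
exceeded those of another. The first would have $a>0$, and also
$\av{V'}>0$ because $V'$ is strictly increasing. This contradicts
\eqref{kkt}. Hence $I_t$ increases with $t$. Since $V$ is bounded on $I_1$,
it follows that $f(t)$ and $t\ln r_t$ are bounded. Set
\[
\cE=\int_0^1t\ln r_t\,dt,\qquad Q_p=\int_0^1\av{x^p}_{I_t}\,dt,
\qquad\text{so that}\quad\int_0^1f=\cE-\mu_1Q_1-\mu_2Q_q .
\]
We also allow $V(x)=x/2$. In that case $I_t=[0,4t]$, $Q_1=1$, $Q_q=s_2$ and
$\cE=-1/4$.

\begin{lemma}\label{lem:max}
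Suppose that $Q_1=1$, and put $s=Q_q>1$.

(a) Uniformly on $\cS$, $\;N^{-2}\ln W(x)\le\cE+\mu_2(\sigma(x)-s)+o(1)$.

(b) For each $\eta\in(0,1)$ there is $x\in\cS$ with $\limsup\sigma(x)<s$
and $N^{-2}\ln W(x)\ge\cE+\frac12\ln(1-\eta)+o(1)$.
\end{lemma}

\begin{proof}
(a) We may assume that the $x_i$ are distinct. Let $P_0,\dots,P_{N-1}$ be
the monic orthogonal polynomials for the counting measure on these points.
Normalize them and list them by decreasing degree. In this basis,
multiplication by the variable is a real symmetric tridiagonal matrix $J$
with eigenvalues $x_i$. Its off-diagonal entries are
$\alpha_j=J_{j,j+1}=\|P_{N-j}\|/\|P_{N-j-1}\|\in(0,N]$, and
\begin{equation}\label{jac}
\Delta(x)=|\det P_k(x_i)|=\prod_k\|P_k\|=N^{N/2}\prod_{j<N}\alpha_j^{\,j}.
\end{equation}

Let $\ell=\lfloor\sqrt N\rfloor$. For $1\le k<\lfloor N/\ell\rfloor$, let
$\psi$ have entries $\ell^{-1/2}e^{\mathrm ij\theta}$ on the block
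$k\ell<j\le(k+1)\ell$, and zero elsewhere. Then
\[
0\le\psi^*J\psi=\hat c_k+2\hat r_k\cos\theta,\qquad
\hat r_k=\frac1\ell\sum_{k\ell<j<(k+1)\ell}\alpha_j ,
\]
where $\hat c_k$ is the mean diagonal entry of the block. Thus
$(\hat c_k,\hat r_k)$ defines an interval $\hat I_k\subset[0,\infty)$.
Jensen's inequality gives $V(\psi^*J\psi)\le\psi^*V(J)\psi$. Averaging over
$\theta$, we see that $\ell\av V_{\hat I_k}$ is at most the sum of
$V(J)_{jj}$ over the block. The blocks miss fewer than $2\ell$ indices, and
$V$ is bounded below. So
\begin{equation}\label{up1}
\ell\sum_k\av V_{\hat I_k}\le\operatorname{Tr}V(J)+O(\ell)
=N\big(\mu_1+\mu_2\sigma(x)\big)+O(\ell).
\end{equation}

Since $\ln(\alpha_j/N)\le0$, the sum below increases if we drop the terms
absent from the $\hat r_k$ and lower each weight $j$ to $k\ell$. The
inequality of the means in each block then gives
\[
\sum_jj\ln\frac{\alpha_j}N\le
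\sum_kk\ell(\ell-1)\ln\frac{\ell\,\hat r_k}{(\ell-1)N}.
\]
Both $\sum_jj$ and $\sum_kk\ell(\ell-1)$ equal $N^2/2+O(N^{3/2})$. With
$t_k=k(\ell-1)/N$, equation \eqref{jac} yields
\begin{equation}\label{up2}
\ln W(x)\le\ln\Delta(x)\le N\ell\sum_kt_k\ln\hat r_k+O(N^{3/2}\ln N).
\end{equation}
By \eqref{f}, $t_k\ln\hat r_k\le f(t_k)+\av V_{\hat I_k}$. The Riemann sum
$\frac\ell N\sum_kf(t_k)$ tends to $\cE-\mu_1-\mu_2s$. So \eqref{up1} and
\eqref{up2} prove (a).

(b) For real $w$, we can write
$|c+2r\cos\theta-w|=r\,|e^{\mathrm i\theta}-z_1|\,|e^{\mathrm i\theta}-z_2|$
with $z_1,z_2\in\mathbb C$. The mean of $\ln|e^{\mathrm i\theta}-z|$ over
the circle is $\max(0,\ln|z|)$. Hence $\av{\ln|x-w|}_I\ge\ln r$.

Take $X_k=c_{k/N}+2r_{k/N}\cos\theta_k$ for $1\le k\le N$, with independent
uniform angles. Then $\mathbb E\ln|X_k-X_j|\ge\ln r_{k/N}$ for $j<k$. Sort
the $X_k$, and let $\xi$ be the expectation of the sorted vector. By
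Jensen's inequality and convergence of Riemann sums,
\begin{gather*}
\ln\Delta(\xi)\ge\sum_k(k-1)\ln r_{k/N}=N^2\big(\cE+o(1)\big),\\
\frac1N\sum_i\xi_i\to1,\qquad\frac1N\sum_i\xi_i^q\le s+o(1).
\end{gather*}
These estimates persist when we rescale $\xi$ by a factor $1+o(1)$ so that
it lies in $\cS$. Now put $x_i=(1-\eta)\xi_i+\eta$. Then
$\sigma(x)\le(1-\eta)s+\eta+o(1)$. Each difference is multiplied by
$1-\eta$, and $\prod_ix_i^\gamma\ge\eta^{\gamma N}=e^{-o(N^2)}$. This
proves (b).
\end{proof}

For $V=x/2$, Lemma~\ref{lem:max} gives $N^{-2}\ln W_*\to-1/4$. Combining
Lemmas~\ref{lem:pdf} and \ref{lem:max}, we obtain
\begin{equation}\label{limit}
-\frac{\ln p_N(Q_q)}{\beta N^2}\longrightarrow-\frac14-\cE
\qquad\text{whenever }Q_1=1 .
\end{equation}
What remains is calculus. The three integrals $\cE$, $Q_1$, $Q_q$ can be
read off from the last interval $I_1$.

\begin{lemma}\label{lem:sum}
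Let $\mu_2>0$, and let $c,r$ be the parameters of $I_1$. Then
\begin{gather*}
\mu_1Q_1+q\mu_2Q_q=\tfrac12,\qquad 2\cE=f(1)+\mu_1Q_1+\mu_2Q_q,\\
(q+1)Q_1=qc-2(q-1)\mu_1r^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The first identity is the integral of $\av{xV'}=t$. The second is
$\cE=\int_0^1tf'=f(1)-\int_0^1f$. For the third, consider on any interval
\begin{equation}\label{K}
K=\av{(x-c)V}=\av{(b-x)(x-a)V'} ,
\end{equation}
where the equality is an integration by parts in $\theta$. Differentiating
the first form gives $\partial_cK=\av{(x-c)V'}$ and
$\partial_rK=K/r+4r\av{V'\cos^2\theta}$. By the second form, the latter
equals $4r\av{V'}$. Since $ab=c^2-4r^2$,
\begin{equation}\label{dK}
dK=\av{xV'}\,dc-\tfrac12\av{V'}\,d(ab).
\end{equation}
The endpoints of $I_t$ are continuous and monotone, so we may integrate
\eqref{dK} along $t\mapsto I_t$. By \eqref{kkt}, $ab$ vanishes on the open
set of $t$ where $\av{V'}\ne0$. Thus $dK=t\,dc$.

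On $I_t$ we have $\av{(x-c)V'}\le t$, and the left side is positive on
every interval of positive length. So $I_t$ shrinks to a point as $t\to0$,
and $K\to0$. Integration by parts now gives
\begin{equation}\label{Q1}
Q_1=\int_0^1c_t\,dt=c-K\qquad\text{(right side evaluated on $I_1$)}.
\end{equation}
Finally, $qV=xV'+(q-1)\mu_1x$. Adding $q$ times the first form in
\eqref{K} to the second gives, on $I_1$,
\[
(q+1)K=\av{(cx-ab)V'}+2(q-1)\mu_1r^2=c+2(q-1)\mu_1r^2 .\qedhere
\]
\end{proof}

We now choose the interval first and fit $V$ to it. Given $I$, define
\begin{equation}\label{mu}
\mu_1=\frac{qc-q-1}{2(q-1)r^2},\qquad
q\mu_2=\frac{1-\mu_1c}{\av{x^q}} .
\end{equation}
Then $\av{xV'}=1$, and
\begin{equation}\label{force}
c\av{V'}=\mu_1c+(1-\mu_1c)\,\frac{c\av{x^{q-1}}}{\av{x^q}} .
\end{equation}
Call $I$ \emph{admissible} if $\mu_2>0$, $\av{V'}\ge0$ and $a\av{V'}=0$. In
that case $I=I_1$ by \eqref{kkt}, and
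$f(1)=\ln r-\mu_1c-(1-\mu_1c)/q$. Lemma~\ref{lem:sum} gives $Q_1=1$ and
\begin{equation}\label{sE}
s:=Q_q=\frac{1/2-\mu_1}{1-\mu_1c}\av{x^q},\qquad
2\cE=\ln r-\frac1{2q}-\frac{q-1}q\,\mu_1(c-1).
\end{equation}
So the limit \eqref{limit} at this $s$ is the expression \eqref{Phi}. The
two regimes are the two ways to satisfy $a\av{V'}=0$.

\subsubsection{Regime {\bf I}}

Take $0<\delta\le1$, and note that $\kappa>0$. Define $c$ and $r$ by
\eqref{parI}. Then $\av{x^{q-1}}=c^{q-1}A$ and
$\av{x^q}=c^qA(1+\delta\kappa)$, while \eqref{mu} gives
$\mu_1c=-1/(\delta\kappa)$. Hence $\mu_2>0$, and $\av{V'}=0$ by
\eqref{force}. The interval is admissible, and \eqref{sE} gives the value
of $s$ in \eqref{parI}.

As $\delta\to0$ we have $\kappa\sim(q-1)\delta/2$, so $c\to1$ and $s\to1$.
At $\delta=1$ we have $\kappa=(q-1)/q$, $c=2r$ and $r=(q+1)/(3q)$. This is
the first interval of regime {\bf II} below, for which $s=s_1$. By
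continuity, all of $(1,s_1]$ is covered.

For $q=2$ we get $A=1$, $\kappa=\delta/2$, $c=1$ and $s=1+r^2$. Thus
$\Phi(s)=-\frac14\ln(s-1)-\frac18$ for $1<s\le5/4$.

\subsubsection{Regime {\bf II}}

Take $I=[0,4r]$, so that $c=2r$. Then $\av{x^q}=(q+1)s_2r^q$ and
$c\av{x^{q-1}}/\av{x^q}=q/(2q-1)$. Equations \eqref{mu} and \eqref{force}
give
\begin{gather*}
1-\mu_1c=\frac{(q+1)(1-r)}{(q-1)r},\qquad
c\av{V'}=\frac{3qr-q-1}{(2q-1)r},\\
\frac12-\mu_1=\frac{(1-r)\big(q+1-(q-1)r\big)}{2(q-1)r^2}.
\end{gather*}
So $I$ is admissible exactly when $\frac{q+1}{3q}\le r<1$, and \eqref{sE}
becomes \eqref{parII}. The value $r=1$ is the case $V=x/2$, where $s=s_2$
and the limit \eqref{limit} is zero. The right side of \eqref{parII}
increases from $s_1$ to $s_2$ on $[\frac{q+1}{3q},1]$. Substituting
$c=2r=L/2$ in \eqref{Phi} gives \eqref{PhiII}. This proves the theorem for
$s\le s_2$.

\subsubsection{The transition between {\bf I} and {\bf II}}

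\begin{proof}[Proof of the proposition]
Put $\chi=(c-1)/r^2$. Along both families of admissible intervals,
$K=c-1$ by \eqref{Q1}. By \eqref{dK}, the motion of the interval
contributes exactly $dc$ to $dK$, so the change of $V$ contributes zero.
Now $K$ is linear in $(\mu_1,\mu_2)$, and the coefficient of $\mu_1$ is
$2r^2$. Using also $q\mu_2s=\frac12-\mu_1$, we obtain
\begin{equation}\label{ode}
d\mu_1=-\frac{\chi-2\mu_1}{2\mu_2}\,d\mu_2,\qquad
ds=-\frac{1-\chi}{2q\mu_2^2}\,d\mu_2 .
\end{equation}
At the junction of the two families, $1-\chi=(1-1/r)^2$ and
$\chi-2\mu_1=(2-c)/((q-1)r^2)$ are both positive. In regime {\bf I},
\begin{gather*}
-(q+1)\mu_1=\frac q{\delta\kappa}+\frac{q-1}{2\kappa^2},\\
\frac{d\kappa}{d\delta}=\frac{q-1}{\pi A}\int_0^\pi
(\cos\theta-\kappa)\cos\theta\,(1+\delta\cos\theta)^{q-2}d\theta .
\end{gather*}
The last expression is $q-1$ times a covariance of the two increasing
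functions $\cos\theta$ and $\cos\theta/(1+\delta\cos\theta)$ of
$\cos\theta$. Hence $d\mu_1/d\delta>0$. Its limit as $\delta\to1$ is
positive. That limit is finite exactly when $(1+\cos\theta)^{q-2}$ is
integrable, that is, when $q>3/2$.

It follows that $s$ is a regular parameter on each side of $s_1$. By
\eqref{ode}, $\mu_1$ and $\mu_2$ are $C^1$ functions of $s$ across $s_1$,
with $d\mu_1/ds>0$. Lemmas~\ref{lem:pdf}(a) and \ref{lem:max}(a) give
$\Phi(s')\ge\Phi(s)-\mu_2(s'-s)$, where $\mu_2$ is taken at $s$. Therefore
\[
\Phi'=-\mu_2,\qquad\Phi''=\frac{2q\mu_2^2}{1-\chi},
\]
and $\Phi$ is $C^2$ near $s_1$.

Write $\delta=2r/c$ in both regimes, so that $\delta=1$ for $s\ge s_1$.
Near the junction $\mu_1<0$. There the equation
$qc-q-1=\frac{q-1}2\mu_1\delta^2c^2$ defines $c$ as an analytic function of
$(\mu_1,\delta)$, with $\partial_\delta c\ne0$. So
$\chi=2(q-1)\mu_1(c-1)/(qc-q-1)$ is analytic in $(\mu_1,\delta)$, with
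$\partial_\delta\chi\ne0$. The one-sided limits of $\Phi'''$ thus differ by
a nonzero multiple of $\lim_{\delta\to1}d\delta/d\mu_1$. This limit is
nonzero exactly when $q>3/2$.

Finally, if $\Phi$ were analytic at $s_1$, then so would be $\mu_2$,
$\mu_1$, $\chi$ and hence $\delta$. This is impossible, since $\delta=1$ to
the right of $s_1$ and $\delta<1$ to the left.
\end{proof}

\subsection{Regime {\bf III}}\label{sec:III}

Fix $s>s_2$ and put $T=(N(s-s_2))^{1/q}$. We must show that
$\ln p_N(s)\sim-\frac\beta2NT$.

\medskip
\textbf{Lower bound.} Apply Lemma~\ref{lem:pdf}(b) with $x=y$. Here
$W(y)=W_*$, and $\sigma(y)\to s_2$ by Lemma~\ref{lem:mode}. So
$\ln p_N(s)\ge-(\frac\beta2+o(1))NT$.

\medskip
\textbf{Upper bound.} Take $x$ from Lemma~\ref{lem:pdf}(a). Put
$w_i=|\sqrt{x_i}-\sqrt{y_i}|$ and $R=\sum_iw_i^2$. For each $\eta>0$ there
is a constant $C$ such that
\[
(v+w)^{2q}\le v^{2q}+\eta+Cw^2+(1+\eta)w^{2q}
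\qquad(0\le v\le\sqrt8,\ w\ge0).
\]
Indeed, the term $\eta$ suffices for small $w$, the last term suffices for
large $w$, and $C$ is chosen for the compact range between. By
Lemma~\ref{lem:mode} we may take $v=\sqrt{y_i}$ and $w=w_i$. Summing over
$i$ gives
\begin{equation}\label{spike}
N\big(s-s_2-\eta-o(1)\big)\le CR+(1+\eta)\sum_iw_i^{2q}
\le CR+(1+\eta)R^q .
\end{equation}
Since $q>1$ and $\eta$ is arbitrary, $R\ge(1-o(1))T$.
Lemmas~\ref{lem:fid} and \ref{lem:pdf}(a) now give
\[
\ln p_N(s)\le-\beta DR/N+O(N\ln N)\le-\big(\tfrac\beta2-o(1)\big)NT .
\]
This completes the proof of the theorem.\qed

\medskip
\textbf{The largest eigenvalue.} The same estimate shows that one
eigenvalue carries the excess $s-s_2$. Fix $0<\omega<1$, and apply the
proof of Lemma~\ref{lem:pdf}(a) to the part of \eqref{pdf} where
$|x_N/T-1|\ge\omega$. That proof moves $x_N$ by at most $1/N$. If
$x_N\ge(1+\omega)T$, then $R\ge w_N^2\ge(1+\omega-o(1))T$. If
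$x_N\le(1-\omega)T$, insert $\sum_iw_i^{2q}\le R\max(x_N,8)^{q-1}$ in
\eqref{spike} to get $R\ge((1-\omega)^{1-q}-o(1))T$. Both contributions are
negligible compared with $p_N(s)$. So, conditionally on $\sigma=s$,
\[
N^{1-1/q}\lambda_{\max}\longrightarrow(s-s_2)^{1/q}
\qquad\text{in probability}.
\]

\section{Distribution of the R\'enyi entropy $S_q$}\label{sec:renyi}

The value $S_q=\ln N-z$ corresponds to $s=e^{(q-1)z}$, and the pdf of $S_q$
at this value is $(q-1)s\,p_N(s)$. Put $z_i=\ln s_i/(q-1)$. Under
\eqref{hyp}, for each fixed $z>0$, the theorem gives
\[
-\ln P(S_q=\ln N-z)=
\begin{cases}
\beta N^2\big[\Phi(e^{(q-1)z})+o(1)\big],&z\le z_2,\\[2pt]
\beta N^{1+1/q}\big[\Psi_{III}(e^{(q-1)z})+o(1)\big],&z>z_2 .
\end{cases}
\]
Regimes {\bf I} and {\bf II} meet at $z=z_1$.

\section{Conclusion}

For fixed $q>1$ and $\beta\ge1$, and $M/N\to1$, we have proved the three
regimes of \cite{NMV} for the pdf itself. In regimes {\bf I} and {\bf II}
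the rate function is given by the single formula \eqref{Phi}. The first
critical point is reached when the optimal interval in \eqref{f}, at $t=1$,
touches the origin. In regime {\bf III} the rate is attained by mixing the
most probable spectrum with that of a product state, and
Lemma~\ref{lem:fid} shows that no spectrum does better to leading order.

The paper \cite{NMV} also discusses the limiting cases $q=1$ and
$q=\infty$, typical fluctuations, values of $s$ that grow with $N$, and
finite size corrections. We have not treated these.

\end{document}
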